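# A Short Proof That Stochastic Beam Summing Is Unbiased

Claude

*Autonomous unpublished manuscript*

## Abstract

A transduced language model (TLM) is obtained by passing the strings of a source language model through a deterministic transducer. Its prefix probabilities are sums over sets of source strings that may be infinite. Snæbjarnarson et al. (2026b) estimate these sums by beam summing with random pruning. They prove that the estimate is unbiased whenever pruning preserves weights in expectation and the run halts almost surely. Their proof uses three inductions to compare the run with a prune-free run, whose exactness comes from earlier work. We prove the same theorem, under the same hypotheses, with one induction and no second run. We add up all the weight that passes through a source prefix during the entire run. The estimate is a fixed linear function of these totals, and their means satisfy a one-step recursion. The only outside result needed is Tonelli's theorem. We also shorten the halting proof for adaptive-budget pruning and obtain the unbiasedness of a sequential Monte Carlo variant as a corollary.

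## 1 Introduction

A language model trained on one kind of string is often needed for another, as when a model of tokens must score words or a model of DNA must score proteins. Snæbjarnarson et al. (2026a) handle this by pushing the source model through a finite-state transducer, which gives a *transduced language model*. They compute its prefix probabilities by *beam summing*, a breadth-first search over weighted source prefixes that is pruned to keep it small.

Deterministic pruning loses probability mass. Snæbjarnarson et al. (2026b) therefore prune at random and reweight the survivors. Their main result, Theorem 3.3 of that paper, says that any pruning rule that preserves each prefix's weight in expectation gives an unbiased estimate, provided the run halts with probability one. The theorem places no bound on the weights, the search depth, or the expected running time.

Their proof follows the control flow of the algorithm. A double induction, on target length and on loop iterations, matches each pool of prefixes with the corresponding pool of a prune-free run. A third induction follows the accumulated contributions from one target position to the next, using the exact iteration at which each prefix appears. The proof then invokes the exactness of the prune-free algorithm.

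This work sums over time before taking expectations. The final estimate depends on how much weight reaches each prefix, but not on when it arrives. We call this total the *flow* through the prefix. Following one particle through the algorithm expresses the estimate in terms of flows (Lemma 3.1). An induction on the length of the source prefix then computes the mean flows and proves the theorem (Theorem 3.2). The two proofs are given in full in App. B.1 and use no result of either earlier paper.

We also recover two further guarantees of Snæbjarnarson et al. (2026b). Their adaptive-budget algorithm halts almost surely and is unbiased (Proposition 3.3), and their Rao–Blackwellized particle filter is unbiased (Corollary 3.4). The main proof depends on neither.

## 2 Background

Our setting is that of Snæbjarnarson et al. (2026a,b), with lighter notation. App. A lists the symbols.

### 2.1 Language Models

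Let $\mathcal X$ be a finite alphabet, $\mathcal X^*$ the set of its finite strings, and $\varepsilon$ the empty string. We write $x\preceq s$ when $x$ is a prefix of $s$. A **language model** is a probability distribution $p$ on $\mathcal X^*$. For $x\in\mathcal X^*$ and $a\in\mathcal X$, its **prefix probability** and **conditionals** are

$$
\vec p(x)=\sum_{s\succeq x}p(s),\qquad
\vec p(a\mid x)=\frac{\vec p(xa)}{\vec p(x)},\qquad
\vec p(\mathrm{EOS}\mid x)=\frac{p(x)}{\vec p(x)}. \tag{1}
$$

If $\vec p(x)=0$, the two conditionals are set to $0$ and $1$, respectively. The identities $\vec p(x)\,\vec p(a\mid x)=\vec p(xa)$ and $\vec p(x)\,\vec p(\mathrm{EOS}\mid x)=p(x)$ then hold for every $x$.

### 2.2 Transduced Language Models

Fix a function $f\colon\mathcal X^*\to\mathcal Y^*$ and a target string $y\in\mathcal Y^*$ of length $T$. For $0\le t\le T$, the **precover** and the set of **cylinder prefixes** are

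$$
P_t=\{s: y_{\le t}\preceq f(s)\},\qquad
C_t=\{x: s\in P_t\text{ for every }s\succeq x\}.
$$

Write $P=P_T$ and $C=C_T$. The quantity to be estimated is the **target prefix probability**

$$
Z=p(P)=\sum_{s\in P}p(s).
$$

We use only the following immediate properties of these sets:

$$
P\subseteq P_t,\qquad C\subseteq C_t,\qquad C\subseteq P,\qquad
\text{every extension of a string in }C\text{ is in }C. \tag{2}
$$

A finite-state transducer for $f$ makes membership in $P_t$ and $C_t$ decidable. It plays no other role here.

## 3 Unbiased Estimation through Flows

We first recall the algorithm (§3.1). We then define flows (§3.2) and state the main theorem (§3.3).

### 3.1 Beam Summing with Stochastic Pruning

A **particle** is a pair $(x,w)$ of a source prefix and a weight $w\ge0$. A **pool** is a finite multiset of particles. Its **weight at $x$** is the sum of the weights of its particles whose string is $x$.

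```
 1  Q ← {(ε, 1)};  R ← ∅
 2  for t = 0, ..., T:                                  # call t
 3      pool ← Q;  Q ← ∅
 4      R ← {(x, w) ∈ R : x ∈ P_t}
 5      while pool ≠ ∅:
 6          children ← ∅
 7          for (x, w) in pool:
 8              if x ∈ C_t: add (x, w) to Q             # carry
 9              else:                                   # extend
10                  if x ∈ P_t: add (x, w·p(EOS | x)) to R
11                  for each symbol a with ψ_t(xa) > 0:
12                      add (xa, w·p(a | x)) to children
13          pool ← prune(children, A)
14      Ẑ_t ← A
```

**Figure 1: Beam summing** (Snæbjarnarson et al., 2026b, Fig. 1), with the recursion on the target written as a loop. The conditionals are those of Eq. (1). `Q` and `R` are multisets, and the running total `A` always denotes their combined weight.

Figure 1 gives the algorithm. Line 11 uses a **twist**, a family of functions $\psi_t\colon\mathcal X^*\to[0,\infty)$ such that

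$$
\psi_t(x)>0\quad\text{whenever some }s\succeq x\text{ has }s\in P_t\text{ and }p(s)>0. \tag{3}
$$

Every twist in the sense of Snæbjarnarson et al. (2026b) satisfies Eq. (3). The standard choice is the **live twist**, the indicator that $x$ has an extension in $P_t$.

Line 13 uses a **prune**, which draws fresh randomness and returns a pool. We allow its inputs to include the whole history of the run. It is **weight-preserving** if, for every fixed value of its inputs,

$$
\mathbb E[\text{weight of the returned pool at }x]=\text{weight of }\texttt{children}\text{ at }x
\qquad\text{for all }x\in\mathcal X^*. \tag{4}
$$

### 3.2 The Flow through a Prefix

Number the executions of line 13 by $k=1,2,\dots$ across all calls. Let $\mathrm{in}_k(x)$ and $\mathrm{out}_k(x)$ be the weights at $x$ that the $k$th prune receives and returns. Both are zero if the run has fewer than $k$ prunes. The **inflow** and the **flow** at $x$ are

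$$
I(x)=\sum_{k\ge1}\mathrm{in}_k(x),\qquad
F(x)=\mathbf 1\{x=\varepsilon\}+\sum_{k\ge1}\mathrm{out}_k(x). \tag{5}
$$

Thus $F$ counts the initial particle and every particle returned by a prune. A particle carried from one call to the next is not counted again.

Define the **score** of a prefix by

$$
r(x)=\begin{cases}
1 & \text{if }x\in C,\\
\vec p(\mathrm{EOS}\mid x) & \text{if }x\in P\setminus C,\\
0 & \text{otherwise.}
\end{cases}
$$

Call $x$ **useful** if some $s\succeq x$ has $s\in P$ and $p(s)>0$. Prefixes of a useful string are useful. By Eqs. (2) and (3), every $\psi_t$ is positive on useful strings.

The next lemma contains everything we need about the algorithm. It makes no assumption on the prune.

**Lemma 3.1** (Flow bookkeeping). *On every run of Fig. 1 that halts:*

*(a) $\hat Z_T=\sum_x F(x)\,r(x)$.*

*(b) If $x\in C$, then $I(xa)=0$. If $x\notin C$, then $I(xa)\le F(x)\,\vec p(a\mid x)$, with equality when $xa$ is useful.*

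*Proof.* See App. B.1.

### 3.3 The Unbiasedness Guarantee

Summing Eq. (4) over all prunes shows that flow and inflow have the same mean at every nonempty prefix. Along the prefixes that contribute to $Z$, part (b) of the lemma then becomes the chain rule for $\vec p$. Substituting into part (a) gives the theorem.

**Theorem 3.2** (Unbiasedness; Snæbjarnarson et al., 2026b, Theorem 3.3). *Run Fig. 1 on a target $y$ of length $T$ with any twist. Assume that*

*(i) every prune is weight-preserving, and*

*(ii) the run halts with probability one.*

*Then $\mathbb E[\hat Z_T]=Z$.*

*Proof.* See App. B.1.

**An example with unbounded weights.** The hypotheses allow very large weights. Let $f$ erase the symbol $\mathtt 0$ and map $\mathtt 1$ to $\mathtt c$, as in the halting example of Snæbjarnarson et al. (2026b). Take $y=\mathtt c$, $\psi_t\equiv1$, and

$$
p(\mathtt 0^k\mathtt 1)=\frac1{(k+1)(k+2)}\qquad(k\ge0).
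$$

Then $Z=1$ and $\vec p(\mathtt 0^k)=1/(k+1)$. Let the prune toss a fair coin, doubling every weight on heads and emptying the pool on tails. Both hypotheses hold.

If call 1 sees $K$ heads before its first tail, the particle at $\mathtt 0^K$ has weight $2^K/(K+1)$. The mean of this weight is $\sum_{k\ge0}1/(2k+2)=\infty$. So no integrable random variable bounds the pool's weight throughout the run. The flow through each fixed prefix is nevertheless integrable, which is all our proof needs.

### 3.4 Adaptive Budgets and Almost-Sure Halting

The **adaptive-budget prune** of Snæbjarnarson et al. (2026b) has an integer parameter $M\ge1$ and real parameters $\rho\in(0,1]$ and $\delta>0$ (their $\epsilon$). Given children $(x_i,w_i)$ in call $t$, it sets $v_i=w_i\psi_t(x_i)$ and $W=\sum_i v_i$. If $W=0$, it returns the empty pool. Otherwise it computes

$$
\mu=\sum_i\min\left(1,\frac{Mv_i}{\rho\,\bigl(\max\{A,\delta\hat Z_{t-1}\}+W\bigr)}\right),
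\qquad m=\min\bigl(M,\lfloor\mu+\tfrac12\rfloor\bigr), \tag{6}
$$

and takes two steps.

1. If $m=0$, it returns the empty pool with probability $1-\mu$. With probability $\mu$ it instead divides all weights by $\mu$, sets $m=1$, and continues.
2. If at most $m$ children have $v_i>0$, it returns those children. Otherwise it samples $m$ distinct children with inclusion probabilities $\pi_i=\min(1,cv_i)$, where $c>0$ solves $\sum_i\pi_i=m$. It divides each sampled weight by $\pi_i$ (Horvitz & Thompson, 1952; Fearnhead & Clifford, 2003).

**Proposition 3.3** (Adaptive budgets). *(I) The adaptive-budget prune is weight-preserving for every twist. (II) If the twist is bounded, the run halts almost surely. In that case $\mathbb E[\hat Z_t]=p(P_t)$ for every $t\le T$.*

*Proof.* See App. B.2.

The live twist is bounded, so this contains Proposition 3.4 of Snæbjarnarson et al. (2026b). Part (I) and the bound on the expected pool weight follow their argument. They finish with Markov's inequality and a recursion on survival probabilities. We replace both by the observation that a pool survives the prune with probability at most $2\mu$.

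### 3.5 SMC with Sampled Extensions

The Rao–Blackwellized sequential Monte Carlo (SMC) algorithm `smc_rb` of Snæbjarnarson et al. (2026b) differs from Fig. 1 in two ways. First, it starts from $M$ copies of $(\varepsilon,1/M)$. Second, in place of lines 11–12, it computes $\lambda=\sum_a\vec p(a\mid x)\psi_t(xa)$. If $\lambda>0$, it draws one symbol with probability $q(a)=\vec p(a\mid x)\psi_t(xa)/\lambda$ and creates the child $(xa,\,w\lambda/\psi_t(xa))$.

The original analysis repeats the nested induction for this algorithm. Treating the draw as part of the prune avoids this.

**Corollary 3.4** (Sampled extensions). *Under hypotheses (i) and (ii) of Theorem 3.2, `smc_rb` satisfies $\mathbb E[\hat Z_T]=Z$.*

*Proof.* See App. B.3.

### 3.6 Relation to Prior Work

The theorem and the stochastic algorithms are due to Snæbjarnarson et al. (2026b), whose proof is the only earlier one we know. Both proofs compute expected weights prefix by prefix and finish with Tonelli's theorem. Our last step rederives the quotient–remainder decomposition of Snæbjarnarson et al. (2026a). Table 1 shows what summing over the run removes.

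**Table 1: Ingredients of the two proofs.** The middle column covers Lemma 3.2 and Theorem 3.3 of Snæbjarnarson et al. (2026b).

| Ingredient | Original proof | This proof |
|---|---|---|
| Inductions | three, two of them nested | one |
| Prune-free reference run | defined formally, since it may not halt | not used |
| Exactness of that run | taken from earlier work | not used |
| Iteration at which a prefix appears | computed exactly | not used |
| Quotient–remainder decomposition | cited, and compared across consecutive positions | proved, at the last position only |
| Division by stop probabilities | used, with a separate zero case | not used |

Proving a tree estimator unbiased by finding the expected weight of each node goes back to Knuth (1975), whose estimator Chen (1992) extended to several nodes at a time. Adding up the weight that enters a state over a whole history, and multiplying it by a fixed score, is the collision estimator of Monte Carlo particle transport (Spanier & Gelbard, 1969). Our contribution is to put beam summing in this form, so that the recursion over target positions drops out of the analysis.

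Other standard arguments need assumptions that Theorem 3.2 does not make. Shah & Kroese (2018) fix the number of sampling stages, and Jensen (2019) inducts on the height of a finite tree. Bréhier et al. (2016) allow a random number of stages by stopping a martingale, which is bounded because their total weight is conserved. The analogous martingale here adds up the weights, each multiplied by its conditional probability of covering the target. In the example of §3.3 those probabilities equal one, so the martingale has no integrable upper bound and dominated convergence does not apply.

## 4 Conclusion

The output of beam summing is a fixed linear function of the total weights that pass through the source prefixes. A weight-preserving prune leaves the means of these totals unchanged, and one induction computes them. This proves the unbiasedness theorem in full without tracking when a prefix is visited and without reference to a prune-free run.

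## References

Charles-Edouard Bréhier, Maxime Gazeau, Ludovic Goudenège, Tony Lelièvre, and Mathias Rousset. Unbiasedness of some generalized adaptive multilevel splitting algorithms. *Annals of Applied Probability*, 26(6), 2016. arXiv:1505.02674.

Pang C. Chen. Heuristic sampling: A method for predicting the performance of tree searching programs. *SIAM Journal on Computing*, 21(2), 1992.

Paul Fearnhead and Peter Clifford. On-line inference for hidden Markov models via particle filters. *Journal of the Royal Statistical Society, Series B*, 65(4), 2003.

Daniel G. Horvitz and Donovan J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47(260), 1952.

Alathea Jensen. Stochastic enumeration with importance sampling. arXiv:1902.01698, 2019.

Donald E. Knuth. Estimating the efficiency of backtrack programs. *Mathematics of Computation*, 29(129), 1975.

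Rohan Shah and Dirk P. Kroese. Without-replacement sampling for particle methods on finite state spaces. *Statistics and Computing*, 28, 2018.

Vésteinn Snæbjarnarson, Samuel Kiegeland, Tianyu Liu, Reda Boumasmoud, Ryan Cotterell, and Tim Vieira. Transducing language models. arXiv:2603.05193, 2026a.

Vésteinn Snæbjarnarson, Samuel Kiegeland, Manuel de Prada Corral, Ryan Cotterell, and Tim Vieira. Stochastic estimation of transduced language models. arXiv:2608.27428, 2026b.

Jerome Spanier and Ely M. Gelbard. *Monte Carlo Principles and Neutron Transport Problems*. Addison-Wesley, 1969.

## A Notation Glossary

| Notation | Gloss |
|---|---|
| $p$, $\vec p$ | Source model and its prefix probability |
| $y$, $T$ | Target string and its length |
| $P_t$, $C_t$ | Precover and cylinder prefixes of $y_{\le t}$ |
| $P$, $C$ | The same sets at $t=T$ |
| $Z$, $\hat Z_t$ | The estimand $p(P)$ and the output of call $t$ |
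| $\psi_t$ | Twist used in call $t$ |
| $I(x)$ | Total weight at $x$ passed to prunes |
| $F(x)$ | Total weight at $x$ returned by prunes, plus the initial weight |
| $r(x)$ | Contribution to $\hat Z_T$ per unit of flow at $x$ |

## B Deferred Proofs

### B.1 Proofs for the Main Theorem

**Lemma 3.1** (Flow bookkeeping). *On every run of Fig. 1 that halts:*

*(a) $\hat Z_T=\sum_x F(x)\,r(x)$.*

*(b) If $x\in C$, then $I(xa)=0$. If $x\notin C$, then $I(xa)\le F(x)\,\vec p(a\mid x)$, with equality when $xa$ is useful.*

*Proof.* Every particle that enters `pool` is counted once by $F$. It is then carried unchanged from call to call (lines 8 and 3) until it is extended or the run ends. Follow one such particle $(x,w)$, using Eq. (2).

If $x\in C$, it passes the test on line 8 in every call. It creates no children and ends in `Q`, contributing $w$ to $\hat Z_T$.

If $x\notin C$, it fails that test in call $T$ at the latest, so it is extended exactly once. The entry $(x,\,w\,\vec p(\mathrm{EOS}\mid x))$ is in the final `R` exactly when $x\in P$ (lines 10 and 4). The extension passes weight $w\,\vec p(a\mid x)$ at $xa$ to a prune unless the twist vanishes at $xa$, which cannot happen if $xa$ is useful.

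In both cases the particle contributes $w\,r(x)$ to $\hat Z_T$. Summing over particles gives (a) and (b). ∎

**Theorem 3.2** (Unbiasedness). *If every prune is weight-preserving and the run halts with probability one, then $\mathbb E[\hat Z_T]=Z$.*

*Proof.* All quantities are nonnegative, so Tonelli's theorem lets us exchange sums and expectations. The lemma applies with probability one.

Whether the $k$th prune occurs, and with which inputs, is determined before it draws its randomness. Hence Eq. (4) gives $\mathbb E[\mathrm{out}_k(x)]=\mathbb E[\mathrm{in}_k(x)]$. Summing over $k$, and noting that $\varepsilon$ is never a child, gives

$$
\mathbb E[F(\varepsilon)]=1,\qquad \mathbb E[F(xa)]=\mathbb E[I(xa)]. \tag{7}
$$

Let $D$ be the set of strings with no proper prefix in $C$. If $xa\notin D$, then $x\in C$ by Eq. (2), so $\mathbb E[F(xa)]=0$ by Eq. (7) and Lemma 3.1(b). If $xa\in D$, then $x\in D\setminus C$, so

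$$
\mathbb E[F(xa)]\le\mathbb E[F(x)]\,\vec p(a\mid x),\qquad\text{with equality if }xa\text{ is useful.}
$$

By induction on length, every $x\in D$ satisfies $\mathbb E[F(x)]\le\vec p(x)$, with equality if $x$ is useful. If $x$ is not useful, then $\vec p(x)\,r(x)=0$ by the definition of $r$. In either case,

$$
\mathbb E[F(x)]\,r(x)=\vec p(x)\,r(x)\qquad(x\in D). \tag{8}
$$

Therefore

$$
\begin{aligned}
\mathbb E[\hat Z_T]
&=\sum_{x\in D}\vec p(x)\,r(x) &&\text{(Lemma 3.1(a) and Eq. (8))}\\
&=\sum_{x\in D\cap C}\vec p(x)+\sum_{x\in P\setminus C}p(x) &&\text{(every string outside }C\text{ is in }D\text{)}\\
&=p(C)+p(P\setminus C)=Z.
\end{aligned}
$$

The last line holds because each string in $C$ extends exactly one element of $D\cap C$, namely its shortest prefix in $C$, and every extension of such an element lies in $C$. ∎

### B.2 Proof for Adaptive Budgets

**Proposition 3.3** (Adaptive budgets). *(I) The adaptive-budget prune is weight-preserving for every twist. (II) If the twist is bounded, the run halts almost surely. In that case $\mathbb E[\hat Z_t]=p(P_t)$ for every $t\le T$.*

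*Proof.* (I) Every child has positive twist by line 11, so $v_i>0$ exactly when $w_i>0$. Such a child is returned with a positive probability $\theta_i$, equal to $1$, $\pi_i$, $\mu$, or $\mu\pi_i$ according to the case determined by the inputs. When returned, it has weight $w_i/\theta_i$. Its expected returned weight is therefore $w_i$.

(II) Let $\Psi$ bound every $\psi_t$. Call 0 carries $(\varepsilon,1)$, passes no children to the prune, and halts. Suppose call $t-1$ has halted, and condition on the run so far. Call $t$ starts from a finite pool $\{(x_j,w_j)\}_j$ of total weight at most $\hat Z_{t-1}$. If $\hat Z_{t-1}=0$, the call ends no later than its first prune, which sees $W=0$. So assume $\hat Z_{t-1}>0$.

When $W>0$, a prune returns a nonempty pool with probability at most $2\mu$. This is trivial if $\mu\ge\frac12$, and otherwise $m=0$ and the probability is $\mu$. By Eq. (6), for every $W\ge0$,

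$$
\Pr[\text{the prune returns a nonempty pool}\mid\text{its inputs}]\le\frac{2MW}{\rho\,\delta\,\hat Z_{t-1}}. \tag{9}
$$

Put $\tau_0\equiv1$ and $\tau_n(x)=\sum_a\vec p(a\mid x)\,\tau_{n-1}(xa)$. If $\vec p(x)>0$, then $\tau_n(x)$ is the conditional probability that a source string beginning with $x$ has at least $n$ more symbols. If $\vec p(x)=0$, it vanishes for $n\ge1$. Since $p$ is a distribution on finite strings, $\tau_n(x)\to0$ for every $x$.

In each iteration and for each $k\ge1$,

$$
\sum_{(x,w)\in\texttt{children}}w\,\tau_{k-1}(x)\le\sum_{(x,w)\in\texttt{pool}}w\,\tau_k(x),
$$

and by (I) the prune preserves the left side in expectation. Apply this with $k=n,n-1,\dots,1$ in successive iterations, treating all pools as empty once the call has ended. It shows that the $n$th prune of the call receives expected total weight at most $\sum_j w_j\tau_n(x_j)$. As $W$ is at most $\Psi$ times the weight received, Eq. (9) gives

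$$
\Pr[\text{call }t\text{ lasts more than }n\text{ iterations}]
\le\frac{2M\Psi}{\rho\,\delta\,\hat Z_{t-1}}\sum_j w_j\,\tau_n(x_j)\xrightarrow[n\to\infty]{}0.
$$

Thus each of the $T+1$ calls halts almost surely. Calls $0,\dots,t$ form the run for the target $y_{\le t}$, so Theorem 3.2 gives the last claim. ∎

### B.3 Proof for Sampled Extensions

**Corollary 3.4** (Sampled extensions). *Under hypotheses (i) and (ii) of Theorem 3.2, `smc_rb` satisfies $\mathbb E[\hat Z_T]=Z$.*

*Proof.* The sampled extension is equivalent to running lines 11–12 and then keeping one child of each parent, chosen with probability $q(a)$, with its weight divided by $q(a)$. No child is kept if $\lambda=0$. A child created on line 12 has weight zero whenever $\lambda=0$ or $q(a)=0$. This selection is therefore weight-preserving, and so is its composition with the given prune.

Hence `smc_rb` is Fig. 1 with a weight-preserving prune and with the initial particle split into $M$ equal parts. App. B.1 uses only that the initial particles lie at $\varepsilon$ and have total weight one, so its proofs apply unchanged. ∎
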